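# SMOOTHED COMPLEXITY OF GLOBAL OPTIMALITY FOR MIXED INTEGER WEAKLY CONCAVE PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a quadratic function minus a convex function over a mixed integer box, scaled to $[0,1]^n$, when the linear coefficients are independent random variables with densities at most $\phi$. We first prove a sharp bound on the expected size of the near optimal set, valid for every continuous objective. It implies that an $\varepsilon$-optimal point can be found and certified by solving an expected number $O(n\log(1/\varepsilon))$ of discrete problems with $O(1+n\sqrt{\Lambda\phi})$ values per variable. Here $\Lambda$ is the sum of the positive diagonal entries of the quadratic part. When the convex part has a Lipschitz Hessian, we obtain a finite global optimality condition that is always sufficient and almost surely necessary. Finally, consider any class of bounded mixed integer quadratic programs closed under changing the linear term and tightening the bounds. We prove that it can be solved exactly in smoothed expected polynomial time if and only if it has a fully polynomial additive approximation scheme.

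**Keywords.** Global optimality conditions, weakly concave programming, mixed integer programming, smoothed analysis, branch-and-bound.

**AMS (MOS) subject classification:** 90C11, 90C26, 68Q25, 52A40.

## 1 Introduction

The subject of this paper is the mixed integer weakly concave program

$$(MIP)\qquad \min\ f(x)=\tfrac12x^TAx+d^Tx-g(x)\quad\text{s.t.}\quad x\in\mathcal F=\prod_{i=1}^n\mathcal F_i,$$

where $A=(a_{ij})$ is symmetric and $g:\mathbb R^n\to\mathbb R$ is convex. The indices are split into a continuous set $L$ and an integer set $M$. We scale each variable to the unit interval, so that $\mathcal F_i=[0,1]$ for $i\in L$ and $\mathcal F_j=\{0,1/R_j,\dots,1\}$ for $j\in M$. The ranges $R_j$ may be exponentially large. Let $R$ be the largest of them ($R=1$ if $M=\emptyset$), and put

$$\Lambda:=\sum_{i=1}^n\max\{a_{ii},0\}.$$

Wu, Quan and Bai [28], following [4] and [13], asked how a point can be verified to be a global minimizer of $(MIP)$. They gave a necessary condition and a sufficient condition $[SC1]$, which do not coincide in general. Two obstacles stand in the way of an efficient complete test. The first is combinatorial and is already present with binary variables. The second comes from continuous variables and long integer ranges. Approximation algorithms with running time polynomial in $1/\varepsilon$ are known for submodular objectives [2], for bounded treewidth [6], and for quadratic programs with few negative eigenvalues and few integer variables [9], [26]. Exact solution can nevertheless be NP-hard in such classes; see [10], [18] and Example 3.1.

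We show that a small random perturbation of $d$ removes the second obstacle. In the spirit of smoothed analysis [23], the data $A$, $g$ and $\mathcal F$ are arbitrary, and we assume

$$[R]\qquad d_1,\dots,d_n\ \text{are independent, with densities bounded by }\phi\ge1.$$

For instance, each $d_i$ may be an arbitrary number plus uniform noise of width $1/\phi$.

The closest earlier results concern linear objectives in discrete variables. Beier and Vöcking [5] characterized polynomial smoothed complexity of binary problems by pseudopolynomial solvability. Röglin and Vöcking [20] extended this to polynomially bounded integer ranges, and Röglin and Teng [19] obtained expected polynomial time. These proofs rest on gaps between the values of the best few solutions. Such gaps vanish for continuous variables and can be exponentially small for long ranges. Kelner and Nikolova [14] treated quasi-concave objectives of low rank under random rotations.

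In continuous optimization, nondegeneracy is known to be generic [24], and the clustering of branch-and-bound boxes near a minimizer has been estimated in terms of the Hessian there [11], [27]. However, the reciprocal of the quadratic growth constant can have infinite mean under $[R]$ (Example 2.2). A bound that is polynomial in this quantity therefore need not give any bound on the expected time.

We prove the following.

1. On average, every coordinate projection of the near optimal set of any continuous objective is no larger than that of a ball of radius $\sqrt{2\varepsilon\phi}$. This radius is best possible (Theorem 2.1).
2. Problem $(MIP)$ reduces to an expected number $O(n\log(1/\varepsilon))$ of discrete problems with $O(1+n\sqrt{\Lambda\phi})$ values per variable (Corollary 3.1). No smoothness of $g$ and no growth condition is needed.
3. If $g$ has a Lipschitz Hessian, then $[SC1]$ on one box, together with a short list of inequalities for such discrete problems, characterizes global optimality almost surely (Theorem 4.1).
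4. For classes of bounded mixed integer quadratic programs closed under changing $d$ and tightening bounds, additive approximability is equivalent to exact solvability in smoothed expected polynomial time (Theorem 5.1). To our knowledge, this is the first characterization of the type of [5], [19] that allows nonconvex continuous variables or exponentially long ranges.

These results concern the perturbed problem. They give polynomial time when the noise is at least inverse polynomial relative to the quadratic part over the whole box, and when the subproblems are tractable.

Section 2 studies near optimal sets and Section 3 gives the reduction. Section 4 contains the optimality condition, and Section 5 treats quadratic programs in the Turing model.

## 2 Near optimal sets under a random linear term

In this section $X\subseteq[0,1]^n$ is any nonempty compact set, $f_0:X\to\mathbb R$ is any continuous function, and $f(x)=f_0(x)+d^Tx$. Write $f^*=\min_Xf$ and, for $\varepsilon>0$,

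$$S_\varepsilon=S_\varepsilon(d):=\{x\in X: f(x)\le f^*+\varepsilon\},\qquad K_\varepsilon=K_\varepsilon(d):=\operatorname{conv}S_\varepsilon(d).$$

Points of $S_\varepsilon$ are called $\varepsilon$-optimal. The set $\{(x,d):x\in K_\varepsilon(d)\}$ is closed, by continuity and Carathéodory's theorem.

For a nonempty compact convex set $K$ and $I\subseteq\{1,\dots,n\}$, let $V_I(K)$ be the $|I|$-dimensional volume of the projection of $K$ onto the coordinates in $I$, with $V_\emptyset=1$. The Euclidean norm is $|\cdot|$, and $\kappa_k\le 2^k$ is the volume of the unit ball of $\mathbb R^k$. We use two classical inequalities [21].

* *Isodiametric inequality.* A measurable subset of $\mathbb R^k$ of diameter at most $r$ has volume at most $\kappa_k(r/2)^k$.
* *Blaschke–Santaló inequality.* If a convex body $C\subset\mathbb R^k$ has centroid $0$, then $\operatorname{vol}(C)\operatorname{vol}(C^\circ)\le\kappa_k^2$, where $C^\circ=\{y:y^Tz\le1\ \forall z\in C\}$.

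The first part of the next proof uses Minty's change of variables [16], which was applied to duality gaps in optimal transport in [8]. The shrinking of convex bodies in the second part is familiar from cap covering arguments [3].

**Theorem 2.1.** *Assume $[R]$. Let $r=\sqrt{2\varepsilon\phi}$ and $|I|=k$. Then*

$$\mathbb E\,V_I(K_\varepsilon)\le\kappa_kr^k. \tag{2.1}$$

*Moreover, for every event $\mathcal E$,*

$$\mathbb E\big[V_I(K_\varepsilon)\mathbf 1_{\mathcal E}\big]\le2\kappa_k(2r)^k\sqrt{\mathbb P(\mathcal E)}. \tag{2.2}$$

*Proof.* We may assume $k\ge1$. Let $x\in S_\varepsilon(d)$ and $x'\in S_\varepsilon(d')$. Comparing each point with the other and adding the two inequalities gives

$$(d-d')^T(x-x')\le2\varepsilon.$$

This is affine in $x$ and in $x'$, so it also holds on the convex hulls. Condition on the coordinates of $d$ outside $I$. For $y\in\mathbb R^I$, let $K(y)\subseteq[0,1]^I$ be the projection of $K_\varepsilon(d)$ when $d_I=y$. Then

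$$(y-y')^T(x-x')\le2\varepsilon\qquad\forall x\in K(y),\ x'\in K(y'). \tag{2.3}$$

1°. Let $Q_i$ be the quantile function of $d_i$. The distribution function of $d_i$ is $\phi$-Lipschitz, so

$$(Q_i(u)-Q_i(u'))(u-u')\ge(u-u')^2/\phi\qquad\forall u,u'\in(0,1).$$

Put $Q(u)=(Q_i(u_i))_{i\in I}$. The conditional expectation of $V_I(K_\varepsilon)$ is the $2k$-dimensional volume of

$$Z=\{(x,u):u\in(0,1)^I,\ x\in K(Q(u))\}.$$

If $(x,u),(x',u')\in Z$ and $u-x=u'-x'$, then (2.3) gives

$$2\varepsilon\ge(Q(u)-Q(u'))^T(u-u')\ge|x-x'|^2/\phi.$$

Hence each slice $\{x:(x,x+z)\in Z\}$ has diameter at most $r$. The slice is empty unless $z\in[-1,1]^I$. By Fubini's theorem and the isodiametric inequality, $\operatorname{vol}(Z)\le2^k\kappa_k(r/2)^k$. This proves (2.1).

2°. Fix $t>0$. When $\operatorname{vol}K(y)\ge t$, let $c(y)$ be the centroid of $K(y)$ and put $K'(y)=\frac12(c(y)+K(y))\subseteq K(y)$. For $x\in[0,1]^I$ define

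$$Y_x=\{y:\operatorname{vol}K(y)\ge t,\ x\in K'(y)\}.$$

Suppose $y_0\in Y_x$, and let $C=K(y_0)-c(y_0)$. Convexity gives $x+\frac12C\subseteq K(y_0)$. By (2.3), every $y\in Y_x$ satisfies $(y_0-y)^Tz\le4\varepsilon$ for all $z\in C$. Thus $Y_x\subseteq y_0-4\varepsilon C^\circ$. The density of $d_I$ is at most $\phi^k$, so the Blaschke–Santaló inequality yields

$$\mathbb P(d_I\in Y_x)\le(4\varepsilon\phi)^k\kappa_k^2/t.$$

Integrate over $x$, use $\operatorname{vol}K'(y)=2^{-k}\operatorname{vol}K(y)$, and remove the conditioning. With $V=V_I(K_\varepsilon)$ and $\beta=\kappa_k(2r)^k$, we get $\mathbb E[V\mathbf 1_{V\ge t}]\le\beta^2/t$. Therefore

$$\mathbb E[V\mathbf 1_{\mathcal E}]\le t\,\mathbb P(\mathcal E)+\beta^2/t.$$

Taking the infimum over $t$ proves (2.2). □

Let $W(K)=\sum_iV_{\{i\}}(K)$. This quantity bounds the $\ell_1$-diameter of $K$. The case $k=1$ of (2.1) gives

$$\mathbb E\,W(K_\varepsilon)\le2n\sqrt{2\varepsilon\phi}. \tag{2.4}$$

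Letting $\varepsilon\to0$ shows that the global minimizer is almost surely unique.

**Example 2.1.** Let $X=[0,1]^n$, $f_0(x)=|x|^2/(2\phi)$, and let $d$ be uniform on $[-1/\phi,0]^n$. Then $K_\varepsilon$ is the intersection of $X$ with the ball of radius $r$ centred at the uniformly distributed point $-\phi d$. For every $I$, the ratio of the two sides of (2.1) tends to $1$ as $\varepsilon\to0$.

**Example 2.2.** Let $X=[0,1]$, $f_0=0$, and let $d$ be uniform on $[0,1]$. The largest $\gamma$ with $f(x)-f^*\ge\gamma x^2$ on $X$ is $\gamma=d$, and $\mathbb E(1/\gamma)=\infty$. For $\varepsilon<1$ and $\mathcal E=\{d\le\varepsilon\}$, the left side of (2.2) equals $\sqrt{\varepsilon}\sqrt{\mathbb P(\mathcal E)}$. So the power of $\mathbb P(\mathcal E)$ in (2.2) cannot be increased.

We next turn volumes into numbers of cells. Adding a segment of length $\rho$ in a coordinate direction to a convex set increases its volume by $\rho$ times the volume of its projection along that direction. Applying this to each coordinate gives

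$$\mathcal N(K,\rho):=\rho^{-n}\operatorname{vol}\big(K+[0,\rho]^n\big)=\sum_I\rho^{-|I|}V_I(K). \tag{2.5}$$

Suppose that $1/\rho$ is an integer and that $s$ is uniform on $[0,1)^n$. Then $\mathcal N(K,\rho)$ is the expected number of cells $s+\rho z+[0,\rho]^n$, $z\in\mathbb Z^n$, that meet $K$. Summing Theorem 2.1 over $I$ gives the following.

**Corollary 2.1.** *Under $[R]$, with $r=\sqrt{2\varepsilon\phi}$ and for every event $\mathcal E$,*

$$\mathbb E\,\mathcal N(K_\varepsilon,\rho)\le\sum_{j=0}^n\binom nj\kappa_j\Big(\frac r\rho\Big)^j\le\Big(1+\frac{2r}\rho\Big)^n,$$

$$\mathbb E\big[\mathcal N(K_\varepsilon,\rho)\mathbf 1_{\mathcal E}\big]\le2\Big(1+\frac{4r}\rho\Big)^n\sqrt{\mathbb P(\mathcal E)}.$$

## 3 Reduction of (MIP) to small discrete problems

We keep the general $X$ and $f$ of Section 2 for the moment. A box is a product of closed intervals, and $w(B)$ is the length of the longest side of a box $B$. Given $B\subseteq[0,1]^n$, a *bounding rule of accuracy $\eta>0$* either reports correctly that $X\cap B=\emptyset$, or returns $x_B\in X\cap B$ with

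$$f(x_B)\le\min_{X\cap B}f+\eta\,w(B)^2.$$

Put $\varepsilon_k=4\eta\,4^{-k}$. We use branch-and-bound on a randomly shifted dyadic grid, a device known from geometric approximation [1].

**Procedure BB.** Draw $s$ uniformly from $[0,1)^n$, independently of $d$. Initially the only live box is $[0,1]^n$. Round $k=0,1,2,\dots$ consists of the following step for $i=1,\dots,n$ in turn.

1. Cut each live box along the hyperplanes $x_i\in s_i+2^{-k}\mathbb Z$ that meet its interior.
2. Call the bounding rule on every piece. Let $U$ be the least objective value found so far.
3. Discard the pieces with no feasible point and those with $f(x_B)-\varepsilon_k>U$. The other pieces become the live boxes.

**Theorem 3.1.** *For all $d$ and $s$, after round $k$ every global minimizer lies in a live box and $U\le f^*+\varepsilon_k$. Under $[R]$, the expected number of calls in rounds $0,\dots,k$ is at most*

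$$2n(k+1)\sum_{j=0}^n\binom nj\kappa_j(16\eta\phi)^{j/2}. \tag{3.1}$$

*For $\eta=\eta_0:=1/(64n^2\phi)$, this is at most $2en(k+1)$.*

*Proof.* In each step of round $k$, a live box gives at most two pieces, and each piece has $w(B)\le2^{1-k}$. So the error of the rule is at most $\varepsilon_k$. A piece containing a global minimizer has $f(x_B)-\varepsilon_k\le f^*\le U$ and is kept. Consequently $U\le f^*+\varepsilon_k$, and every piece that is kept has $x_B\in S_{2\varepsilon_k}$.

Let $N_k$ be the number of cells of the grid $s+2^{-k}\mathbb Z^n$ that meet $K_{2\varepsilon_k}$. The live boxes have disjoint interiors, and each is a union of cells of this grid intersected with the unit cube. Hence at most $N_k$ boxes are live after any step of round $k$. Every call is made on a piece of the initial cube or of a box that was live after the preceding step. Since $N_k\ge1$, the number of calls in rounds $0,\dots,k$ is at most

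$$2n\sum_{l=0}^kN_l. \tag{3.2}$$

Now $\mathbb E[N_l\mid d]=\mathcal N(K_{2\varepsilon_l},2^{-l})$. Corollary 2.1 applies with $r/\rho=4\sqrt{\eta\phi}$ and gives (3.1). For $\eta=\eta_0$ we have $r/\rho=1/(2n)$, so $\mathbb EN_l\le(1+1/n)^n\le e$. □

We return to $(MIP)$, with $X=\mathcal F$. Let $m\ge1$ be an integer and let $B=\prod_iB_i$ meet $\mathcal F$. If $\mathcal F_i\cap B_i$ has at most $m+1$ points, select all of them. Otherwise select $m+1$ of its points as evenly as possible, including both ends, so that consecutive ones are at most $2w(B)/m$ apart. Let $G_m(B)$ be the product of the selected sets.

The following elementary estimate is closely related to the edge-concave underestimator of [12].

**Lemma 3.1.** *For problem $(MIP)$,*

$$\min_{G_m(B)}f\le\min_{\mathcal F\cap B}f+\frac{\Lambda\,w(B)^2}{2m^2}.$$

*Proof.* Fix $d$ and $x\in\mathcal F\cap B$. Keep each coordinate of $x$ that is already a selected value. Round the others independently to one of the two adjacent selected values, preserving the mean. This gives a random point $\tilde x\in G_m(B)$ with $\operatorname{Var}\tilde x_i\le w(B)^2/m^2$. Jensen's inequality gives $\mathbb Eg(\tilde x)\ge g(x)$, so

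$$\mathbb Ef(\tilde x)\le f(x)+\tfrac12\sum_ia_{ii}\operatorname{Var}\tilde x_i\le f(x)+\frac{\Lambda\,w(B)^2}{2m^2}.\qquad\square$$

Thus minimizing over $G_{m_0}(B)$ is a bounding rule of accuracy $\eta_0$, where

$$m_0:=\max\big\{1,\ \lceil n\sqrt{32\Lambda\phi}\,\rceil\big\}.$$

**Corollary 3.1.** *Assume $[R]$ and let $0<\varepsilon\le1/2$. Procedure BB finds and certifies an $\varepsilon$-optimal point of $(MIP)$ by minimizing $f$ over an expected number $O(n\log(1/\varepsilon))$ of grids $G_{m_0}(B)$. If $L=\emptyset$, an expected number $O(n\log 2R)$ of such grids gives an exact global minimizer. The implied constants are absolute.*

*Proof.* For the first claim, stop as soon as $\varepsilon_k\le\varepsilon$. For the second, stop after the first round with $2^{-k}<1/R$. Each piece in its last step contains at most one feasible point, so $U=f^*$. □

**Corollary 3.2.** *Assume $[R]$, and count arithmetic operations, comparisons and function evaluations at unit cost. Suppose that either*

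*(a) $f$ is submodular, that is, $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$ on $\mathcal F$; or*

*(b) $f$ is given as a sum of polynomially many terms, each depending only on the variables in one bag of a given tree decomposition of fixed width.*

*Then an $\varepsilon$-optimal point of $(MIP)$ can be found in expected time polynomial in $n$, $\Lambda\phi$, $\log R$ and $\log(1/\varepsilon)$. If $L=\emptyset$, an exact global minimizer can be found in expected time polynomial in $n$, $\Lambda\phi$ and $\log R$.*

*Proof.* In case (a), the grid is a product of chains, which is a ring family on at most $nm_0$ elements. A submodular function on a ring family can be minimized in strongly polynomial time [22]. In case (b), use dynamic programming over the bags. □

**Example 3.1.** The randomness of $d$ is needed unless P = NP. Given positive integers $\alpha_1,\dots,\alpha_k$ with sum $\Sigma$ and an integer target $\beta$, put $y_0=0$ and consider

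$$\min\ \sum_{i=1}^k\Big(y_i-y_{i-1}-\frac{\alpha_iz_i}{\Sigma}\Big)^2+\Big(y_k-\frac\beta\Sigma\Big)^2,\qquad y\in[0,1]^k,\ z\in\{0,1\}^k.$$

The treewidth is at most two and $\Lambda\le6k$. The minimum is $0$ if some subset of the $\alpha_i$ sums to $\beta$. Otherwise it is at least $1/((k+1)\Sigma^2)$, by the Cauchy–Schwarz inequality. A worst-case version of Corollary 3.2(b) would therefore solve Subset Sum.

When $g$ has no structure, Theorem 3.1 determines the number of evaluations up to a factor exponential in $n$. The lower bound below uses the classical method of hiding a bump [17].

**Theorem 3.2.** *Let $\mathcal F=[0,1]^n$, $A=\lambda I$, $\lambda\phi\ge36$ and $0<\varepsilon\le1/(64\lambda\phi^2)$. Consider algorithms that access $g$ through its values and, for every convex $g$ and every $d$, return an evaluated $\varepsilon$-optimal point. The least achievable expected number of evaluations, in the worst case over $g$ and over distributions satisfying $[R]$, lies between $C^{-n}$ and $C^n$ times*

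$$(\lambda\phi)^{n/2}\ln(\lambda/\varepsilon),$$

*where $C$ is an absolute constant.*

*Proof.* For the upper bound take $m=1$ and $\eta=n\lambda/2$. Each call uses $2^n$ evaluations, and $O(\ln(n\lambda/\varepsilon))$ rounds suffice. For $1\le j\le n$ we have $\kappa_j\le(2\pi e/j)^{j/2}$ and $(en/j)^j\le e^n$. Hence the sum in (3.1) is at most $e^{n/2}(1+\sqrt{16\pi\lambda\phi})^n$.

For the lower bound use Example 2.1, that is, $g(x)=(\lambda-1/\phi)|x|^2/2$. Fix $d$ and any random choices of the algorithm, and put $c=-\phi d$ and $\theta=3/\sqrt{\lambda\phi}\le1/2$. Let

$$D=\{z\in[0,1]^n:\sqrt{2\varepsilon\phi}\le|z-c|\le1/2\}.$$

For $z\in D$, put $\varrho=\theta|z-c|$ and

$$\psi(x)=\frac{\lambda}{8\varrho^2}\big(\max\{0,\varrho^2-|x-z|^2\}\big)^2.$$

This function is $C^1$, and $\nabla^2\psi\succeq-\frac\lambda2I$ off the sphere $|x-z|=\varrho$. So $g+\psi$ is convex. Moreover,

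$$f(z)-\psi(z)=f^*-\frac{5|z-c|^2}{8\phi}<f^*-\varepsilon.$$

The algorithm must therefore evaluate some $x$ with $|x-z|<\theta|z-c|$. Otherwise it would give the same answer for $g+\psi$, and that answer would be wrong.

For a fixed $x$, every such $z$ satisfies $|z-c|\ge\frac23|x-c|$ and $|z-x|\le2\theta|x-c|$. In the measure $|z-c|^{-n}dz$, these points have mass at most $\kappa_n(3\theta)^n$. The cube contains an orthant of the ball of radius $1/2$ about $c$, so $D$ has mass at least $2^{-n}\kappa_n\frac n2\ln\frac1{8\varepsilon\phi}$. The number of evaluations is thus at least

$$\frac n2(6\theta)^{-n}\ln\frac1{8\varepsilon\phi}\ \ge\ \frac n4\,18^{-n}(\lambda\phi)^{n/2}\ln\frac\lambda\varepsilon.\qquad\square$$

## 4 Necessary and sufficient global optimality conditions for (MIP)

We now remove the tolerance $\varepsilon$. In this section $g$ is twice continuously differentiable. We assume that, on $[0,1]^n$, the Hessian $\nabla^2f$ has operator norm at most $H$ and is $H$-Lipschitz, where $H\ge1$. For an index set $J$, let $\nabla_J^2f$ be the corresponding principal submatrix.

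We say that $\bar x\in\mathcal F$ satisfies $[NSC]$ *with length $T$* if there are boxes $B_0,\dots,B_T\subseteq[0,1]^n$ with the following properties. Each box meets $\mathcal F$, and together they cover $\mathcal F$. The box $B_0$ contains $\bar x$, has side length zero in the coordinates of $M$, and has side lengths $w_i>0$ for $i\in L$. Finally,

$$[NSC]\qquad\begin{cases}\partial_if(\bar x)(x_i-\bar x_i)\ge0,&\forall x\in B_0,\ i\in L,\\[3pt] \nabla_L^2f(x)+\operatorname{diag}\big(2|\partial_if(\bar x)|/w_i\big)_{i\in L}\succeq0,&\forall x\in B_0,\\[3pt] \displaystyle\min_{G_{m_0}(B_t)}f\ \ge\ f(\bar x)+\frac{\Lambda\,w(B_t)^2}{2m_0^2},&t=1,\dots,T.\end{cases}$$

The first two lines are condition $[SC1]$ of [28] for the box $B_0$.

**Theorem 4.1.** *For every $d$, a point satisfying $[NSC]$ is a global minimizer of $(MIP)$. Conversely, under $[R]$ the global minimizer almost surely satisfies $[NSC]$, with boxes $B_1,\dots,B_T$ produced by Procedure BB and with*

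$$\mathbb E\,T=O\big(n\log(2nHR\phi)\big).$$

*The implied constant is absolute.*

*Proof.* Suppose that $[NSC]$ holds. For $x=\bar x+h\in B_0$, the first line gives $\partial_if(\bar x)h_i\ge|\partial_if(\bar x)|h_i^2/w_i$ for $i\in L$. Taylor's theorem and the second line then give $f(x)\ge f(\bar x)$. On the other boxes, apply Lemma 3.1.

For the converse, run Procedure BB with the grids $G_{m_0}(B)$ and $\eta=\eta_0$. Let $x^*$ be the almost surely unique minimizer. Every discarded box that meets $\mathcal F$ satisfies the third line of $[NSC]$ at $x^*$. It remains to show that the live boxes are soon covered by a suitable $B_0$.

Let $k_0$ be the least integer with $2^{k_0/8}\ge8nH^2R\phi$. For $k\ge k_0$ put $\tau=2^{-k/4}$, so that $\tau\le1/(4nH^2R)$. Let $J=\{i\in L:0<x_i^*<1\}$, and let $\mathcal G_k$ be the event that

(i) $W(K_{2\varepsilon_k})\le\tau^3$;

(ii) $|\partial_if(x^*)|\ge\tau$ for $i\in L\setminus J$, and $\tau\le x_i^*\le1-\tau$ for $i\in J$;

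(iii) $\nabla_J^2f(x^*)\succeq\tau I$.

1°. *The event $\mathcal G_k$ is likely.* By (2.4), $\mathbb EW(K_{2\varepsilon_k})\le2^{-k}=\tau^4$. So (i) fails with probability at most $\tau$.

For (ii), fix $i\in L$ and condition on the coefficients other than $d_i$. Almost surely the face $x_i=0$ of $\mathcal F$ has a unique minimizer $z$, and $z$ does not depend on $d_i$. If $x_i^*=0$ and $|\partial_if(x^*)|<\tau$, then $0\le\partial_if(z)<\tau$. This confines $d_i$ to an interval of length $\tau$.

Next suppose that $f$ and $\hat f(x)=f(x)+\theta x_i$, with $\theta>0$, have minimizers $x$ and $\hat x$ whose $i$th coordinates lie in $(0,\tau)$. Then $\partial_if(x)=\partial_i\hat f(\hat x)=0$. With $t=x_i$ and $e_i$ the $i$th unit vector, we obtain

$$\hat f(\hat x)\le\hat f(x-te_i)\le f(x)+\tfrac12Ht^2,$$

$$f(x)\le f(\hat x+te_i)\le\hat f(\hat x)+\tfrac12Ht^2-\theta t.$$

Adding gives $\theta\le H\tau$. So the event $0<x_i^*<\tau$ confines $d_i$ to an interval of length $H\tau$. The upper bound $x_i=1$ is treated in the same way. Hence (ii) fails with probability at most $4nH\phi\tau$.

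Suppose that (ii) holds and (iii) fails. Take a unit vector $v$ supported on $J$ with $v^T\nabla^2f(x^*)v<\tau$. Then $x^*+\tau v$ is feasible, and

$$f(x^*+\tau v)-f^*\le\tau^3/2+H\tau^3/6\le H\tau^3.$$

Thus $W(K_{H\tau^3})\ge\tau$. By (2.4), this has probability at most $3n\sqrt{H\phi\tau}$. Altogether,

$$\mathbb P(\mathcal G_k^c)\le8nH\phi\sqrt\tau\le2^{-(k-k_0)/8}. \tag{4.1}$$

2°. *On $\mathcal G_k$ the condition is complete after round $k$.* Put

$$B_0=\{x\in[0,1]^n:x_j=x_j^*\ (j\in M),\ |x_i-x_i^*|\le2\tau^3\ (i\in L)\}.$$

Each live box has sides at most $2^{-k}\le\tau^3$ and meets $K_{2\varepsilon_k}$. By (i) and the inequality $2\tau^3<1/R$, all its feasible points lie in $B_0$. The first line of $[NSC]$ holds because $x^*$ is a minimizer.

For $i\in L\setminus J$ we have $w_i=2\tau^3$, so $2|\partial_if(x^*)|/w_i\ge\tau^{-2}$. Split $h\in\mathbb R^L$ into its part $h'$ on $J$ and its part $h''$ on $L\setminus J$. At $x=x^*$, the quadratic form of the matrix in the second line is at least

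$$\tau|h'|^2-2H|h'||h''|+(\tau^{-2}-H)|h''|^2\ \ge\ \frac\tau2|h'|^2+\Big(\tau^{-2}-H-\frac{2H^2}\tau\Big)|h''|^2\ \ge\ \frac\tau2|h|^2.$$

On $B_0$, the Hessian differs from its value at $x^*$ by at most $2H\sqrt n\,\tau^3\le\tau/2$ in norm. So the second line holds.

3°. *The expected length.* Let $k^*$ be the first $k\ge k_0$ for which $\mathcal G_k$ holds. It depends only on $d$, and it is almost surely finite by (4.1). For $k>k_0$, the event $k^*\ge k$ implies $\mathcal G_{k-1}^c$. The second estimate of Corollary 2.1, with $r/\rho=1/(2n)$, gives

$$\mathbb E[N_k\mathbf 1_{k^*\ge k}]\le2e^2\,2^{-(k-1-k_0)/16}.$$

By (3.2),

$$\mathbb ET\le2n\Big(e(k_0+1)+2e^2\sum_{l\ge0}2^{-l/16}\Big)=O\big(n\log(2nHR\phi)\big).\qquad\square$$

## 5 Exact solution of mixed integer quadratic programs

In this section $g=0$, linear constraints are allowed, and all computations are in the Turing model. An instance is given in unscaled form:

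$$(MIQP)\qquad\min\ \tfrac12x^TAx+d^Tx\quad\text{s.t.}\quad Cx\le c,\quad u\le x\le v,\quad x_j\in\mathbb Z\ (j\in M).$$

All data, including $d$, are arbitrary rationals, with $u\le v$ and with $u_j,v_j$ integers for $j\in M$. Let $\sigma$ be the encoding length. We measure the quadratic part by

$$\Delta:=\max_{i,j}|a_{ij}|(v_i-u_i)(v_j-u_j).$$

A class of instances is *hereditary* if it is closed under changing $d$ and under tightening the bounds $u,v$.

For positive integers $\phi$ and $b$, the *$(\phi,b)$-perturbation* of an instance replaces $d_i$, whenever $u_i<v_i$, by

$$d_i+\frac{\Delta\,\xi_i}{\phi\,(v_i-u_i)},$$

where the $\xi_i$ are independent and uniform on $\{0,2^{-b},\dots,1-2^{-b}\}$. The algorithms below may use random bits but must never err. On infeasible instances they must report infeasibility.

**Theorem 5.1.** *For a hereditary class of instances of $(MIQP)$, the following are equivalent.*

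*(a) There is an algorithm that, given an instance and a number $\delta$ with $1/\delta$ a positive integer, returns a feasible point whose value is within $\delta\Delta$ of the minimum, in expected time polynomial in $\sigma$ and $1/\delta$.*

*(b) There are a polynomial $b_0$ and an algorithm that, given an instance and $\phi,b,\xi$, returns an exact global minimizer of the $(\phi,b)$-perturbation. Its expected time, over $\xi$ and its own random bits, is polynomial in $\sigma$, $\phi$ and $b$ whenever $b\ge b_0(\sigma+\log\phi)$.*

*Proof.* Assume (b) and take $\phi=n/\delta$. The perturbation of the objective varies by at most $n\Delta/\phi=\delta\Delta$ over the box. So a minimizer of the perturbed instance has the accuracy required in (a).

Now assume (a). One call detects infeasibility, and one call solves the problem if $\Delta=0$. Otherwise we remove the fixed variables, scale the box to $[0,1]^n$ and divide the objective by $\Delta$. The calls to (a) are still made in the original coordinates. Up to a constant, the perturbed objective is $f(x)=f_0(x)+\xi^Tx/\phi$.

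Restricting an instance to a scaled box $B$ multiplies $\Delta$ by at most $w(B)^2$. Since the class is hereditary, algorithm (a) with $\delta=\eta_0$ is therefore a bounding rule of accuracy $\eta_0$. The difficulty is that exact recovery needs a precision finer than $2^{-b}$, where Theorem 2.1 no longer applies.

1°. *Candidates.* Choose values for the integer variables and a set of linear constraints, possibly including bounds, to be tight. If the resulting affine space is nonempty and $f$ is strictly convex on it, call the minimizer of $f$ on that space a candidate. Each candidate is an affine function of $\xi$.

For every $\xi$, some candidate is a global minimizer, by the standard argument of [25]. Take a global minimizer whose set of tight constraints is maximal. On the direction space of the corresponding affine space, the gradient vanishes and the Hessian is positive semidefinite. Along a null direction $f$ would be constant until another constraint became tight. Hence the Hessian is positive definite on that space.

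By Cramer's rule we can fix an integer $p\ge2$, polynomial in $\sigma+\log\phi$ and independent of $b$, such that the following quantities are at most $2^p$:

* the number of choices above, the number of constraints, and every integer range;
* the $\ell_1$-norm of every scaled constraint row;
* the absolute numerators and the denominators of all coefficients of the candidates and of their constraint slacks, as affine functions of $\xi$.

2°. *The algorithm.* We run two exact methods in alternation and stop when either finishes.

The first enumerates the candidates and returns the best feasible one. It takes time $2^p\operatorname{poly}(\sigma,\phi,b)$.

The second uses the fact that each coordinate of a candidate has denominator at most $q=2^{b+(n+1)p}$. It runs Procedure BB through the first round $k_1$ with $2^{-k_1}<q^{-2}$. Each live box then contains at most one point whose coordinates have denominators at most $q$, and continued fractions find that point. The best feasible point among these is a global minimizer, by Theorem 3.1.

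To use finitely many random bits, we round the shift $s$ down to $k_1+\lceil\log_2n\rceil$ binary places. A cell of side $\rho\ge2^{-k_1}$ for the rounded shift lies in a cube $s+\rho z+[-\rho/n,\rho]^n$. By (2.5), this multiplies the expected number of cells by at most $(1+1/n)^n$. Thus

$$\mathbb E[N_k\mid\xi]\le e\,\mathcal N(K_{2\varepsilon_k},2^{-k})\qquad(k\le k_1). \tag{5.1}$$

3°. *The early rounds.* Let $k_0=7p+1$. Choose the polynomial $b_0$ so that $b\ge4p$ and $n2^{-b}\le2\varepsilon_{k_0}$. Regard $\xi$ as the rounding down of a vector $\xi'$ that is uniform on $[0,1)^n$. The vector $\xi'/\phi$ satisfies $[R]$.

For $k\le k_0$, every $2\varepsilon_k$-optimal point for $\xi$ is $4\varepsilon_k$-optimal for $\xi'$. Corollary 2.1 and (2.4) give

$$\mathbb E\,\mathcal N(K_{2\varepsilon_k},2^{-k})\le e^2,\qquad\mathbb E\,W(K_{2\varepsilon_k})\le\sqrt2\,2^{-k}\qquad(k\le k_0). \tag{5.2}$$

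Let $\mathcal G$ be the event that

(i) $W(K_{2\varepsilon_{k_0}})<2^{-6p}$;

(ii) every constraint slack of every candidate is zero or has absolute value at least $2^{-5p}$.

By (5.2), condition (i) fails with probability at most $2^{-p}$. A slack that is constant in $\xi$ always satisfies (ii). Any other slack has a coefficient of absolute value at least $2^{-p}$ on some $\xi_i$. It therefore violates (ii) with probability at most $2^{1-4p}+2^{-b}\le3\cdot2^{-4p}$. There are at most $2^{2p}$ slacks, so

$$\mathbb P(\mathcal G^c)\le2^{1-p}. \tag{5.3}$$

4°. *The late rounds.* Suppose that $\mathcal G$ holds, and let $x^*$ be a candidate that is a global minimizer. By (i) and (ii), every point of $S_{2\varepsilon_{k_0}}$ has the same integer coordinates as $x^*$. Every such point also satisfies strictly each constraint that is not tight at $x^*$.

Let $k>k_0$, $\mu=2^{k-k_0}$ and $x^*+h\in S_{2\varepsilon_k}$. The segment from $x^*$ to $x^*+h$ is feasible, so $\nabla f(x^*)^Th\ge0$. Since $f$ is quadratic, for $1\le t\le\mu$ we have

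$$f(x^*+th)-f^*\le t^2\big(f(x^*+h)-f^*\big)\le2\varepsilon_{k_0}.$$

Let $t_1$ be the largest $t\in[1,\mu]$ for which $x^*+th$ is feasible. Then $x^*+t_1h\in S_{2\varepsilon_{k_0}}$. If $t_1<\mu$, a constraint that is not tight at $x^*$ would be tight at this point, which is impossible. Hence $t_1=\mu$, and

$$K_{2\varepsilon_k}-x^*\subseteq\mu^{-1}\big(K_{2\varepsilon_{k_0}}-x^*\big).$$

By (2.5), on $\mathcal G$ we obtain

$$\mathcal N(K_{2\varepsilon_k},2^{-k})\le\mathcal N(K_{2\varepsilon_{k_0}},2^{-k_0})\qquad(k>k_0). \tag{5.4}$$

5°. *The expected time.* By (3.2), (5.1), (5.2) and (5.4), the number of calls to (a), multiplied by $\mathbf 1_{\mathcal G}$, has expectation at most $2e^3n(k_1+1)$. Given $\xi$ and the past, each call takes expected time polynomial in $\sigma,\phi,b$. On $\mathcal G^c$ we bound the time by that of the enumeration. By (5.3), this also contributes a polynomial amount to the expectation. □

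**Corollary 5.1.** *Statement (b) of Theorem 5.1 holds for each of the following classes, with integer ranges given in binary:*

1. *instances without the constraints $Cx\le c$ in which the graph of $A$ has treewidth at most a fixed constant;*
2. *instances without the constraints $Cx\le c$ in which $a_{ij}\le0$ for all $i\ne j$;*
3. *instances in which the number of integer variables and the number of negative eigenvalues of $A$ are at most fixed constants.*

*Proof.* The classes are hereditary, so it suffices to verify (a).

For the first two classes, scaling to the unit cube gives $\Lambda\le n\Delta$. By Lemma 3.1, one grid with $m=\lceil\sqrt{n/\delta}\,\rceil$ has error at most $\delta\Delta$. We minimize over this grid as in Corollary 3.2. A tree decomposition of fixed width can be found in polynomial time [7].

For the third class we use two results. Mixed integer linear programs with a fixed number of integer variables are solvable in polynomial time [15]. In this class, a feasible point with $f(x)-\min f\le\delta'(\max f-\min f)$ can be found in time polynomial in the encoding length and $1/\delta'$ [9].

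The first result settles infeasibility and the case $\Delta=0$. Otherwise scale as in Theorem 5.1 and write $f=\ell+f_2$, where $\ell$ is affine and $|f_2|\le n^2/2$ on the unit cube. Compute the minimum $\ell^*$ of $\ell$ over the feasible set, and add the constraint $\ell\le\ell^*+n^2$. This removes no minimizer of $f$, and afterwards $\max f-\min f\le2n^2$. The second result with $\delta'=\delta/(2n^2)$ gives (a). □

**Remark 5.1.** Without the perturbation, exact minimization is NP-hard in the first class at treewidth two, by Example 3.1. It is NP-hard in the third class already with one negative eigenvalue and no integer variables [18].
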